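\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\pair}[2]{\langle#1,#2\rangle}

\title{Sharp energy and constraint rates for penalised geodesics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a complete Riemannian manifold, a bracket-generating velocity constraint can be replaced by a quadratic penalty of weight $q$. Lawrence, Wodecki, Aspman and Mare\v{c}ek showed that the penalised minimisers subconverge in $H^1$ to constrained minimisers. We find the optimal worst-case rates for the energy and the constraint violation in terms of the largest degree of abnormality $k$ of a constrained minimiser. Let $\beta=1$ if $k\le1$ and $\beta=1/(2k+1)$ otherwise. The error in the minimal energy is $O(q^{-\beta})$, the constraint violation is $O(q^{-(1+\beta)/2})$ uniformly in time, and the minimisers subconverge in $H^{1+\theta}$ for all $\theta<\beta$. Both rates are attained for every $k$. The subconvergence is $C^\infty$ when $k\le1$, whereas for every $k\ge2$ it can fail in $C^1$, even if the limit is unique and analytic. For systems with drift whose trajectories of bounded energy stay in compact sets, the same estimates hold if $k\le2$, or if the drift is the sum of a horizontal field and a symmetry of the constraint. For other smooth drifts and $k\ge3$, the energies can converge arbitrarily slowly.
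\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a function $f$ which is to be minimised on the zero set of a function $\psi\ge0$. The penalty method replaces this \emph{hard-constrained} problem by the \emph{soft-constrained} problem of minimising $f+q\psi$ freely. A computation uses one finite value of $q$, so the size of the resulting error matters. In finite dimensions, if $\psi$ is the squared norm of a constraint map with surjective differential, then the approximate Lagrange multipliers stay bounded and the error in the optimal value is $O(1/q)$. If surjectivity fails, the multipliers may diverge, and the error depends on how fast they do so.

We study this question for velocity constraints, where surjectivity fails along abnormal curves. Let $(M,g)$ be a complete Riemannian manifold, $D\subset TM$ a bracket-generating subbundle and $X$ a drift field. The hard-constrained problem is
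\begin{equation}\label{eq:hard}
\min\ \frac12\int_0^1 g(Y,Y)\,dt,\qquad \dot\gamma=X(t,\gamma)+Y,\quad Y\in D,\quad \gamma(0)=x,\quad\gamma(1)=y.
\end{equation}
In the soft-constrained problem the condition $Y\in D$ is dropped and $g$ is replaced by
\begin{equation}\label{eq:gq}
g_q(Y,Y)=|PY|^2+q\,|P^\perp Y|^2,
\end{equation}
where $P$ and $P^\perp$ project orthogonally onto $D$ and $D^\perp$. For $X=0$ the solutions are the minimising sub-Riemannian geodesics and the minimising geodesics of $g_q$, respectively.

Lawrence, Wodecki, Aspman and Mare\v{c}ek \cite{LWAM} proved that soft minimisers subconverge in $H^1$ to hard minimisers, that the minimal energies converge, and that $\norm{P^\perp Y_q}_{L^2}=o(q^{-1/2})$. They allow a drift whose flow preserves $D$ and acts by homotheties of $g$.

Theorem~\ref{thm:main} strengthens all three conclusions and admits more general drifts. The estimates depend on one integer $k$, the largest degree of abnormality, in the sense of Le Donne and Lokutsievskiy \cite{LL}, of a solution of \eqref{eq:hard}. If $D$ has step $s$ at one of the endpoints, then $k\le s-1$. Provided that trajectories of bounded energy stay in compact sets, which is automatic for $X=0$, we obtain the following.
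\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c|c}
$k$ & energy error & $\sup_t|P^\perp Y_q|$ & subconvergence & drift\\ \hline
$0,1$ & $O(q^{-1})$ & $O(q^{-1})$ & $C^\infty$ & any\\
$2$ & $O(q^{-1/5})$ & $O(q^{-3/5})$ & $H^{1+\theta}$, $\theta<\frac15$ & any\\
$\ge3$ & $O(q^{-1/(2k+1)})$ & $O(q^{-(k+1)/(2k+1)})$ & $H^{1+\theta}$, $\theta<\frac1{2k+1}$ & adapted
\end{tabular}
\end{center}
Here \emph{adapted} means horizontal up to a symmetry of $D$. This includes $X=0$ and all the symmetric drifts of \cite{LWAM}.

Section~\ref{sec:convergence} proves these estimates by bounding the growth of the multipliers. It also shows that both rates are attained for every $k$, by analytic examples with fixed endpoints and no drift. Section~\ref{sec:control} gives an application to quantum control and shows that the restriction on the drift in the last row cannot be removed.

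\section{Technical overview}\label{sec:overview}

\subsection{Setup}

All data are smooth. The manifold $(M,g)$ is connected and complete, $n=\dim M$, and $X_t=X(t,\cdot)$ is defined for $t\in\R$. We put $D^1=D$ and let $D^r_p$ be the span at $p$ of the brackets of at most $r$ sections of $D$. The endpoints $x,y$ are fixed, and the penalty $q\ge1$ is real.

The \emph{control field} of $\gamma\in H^1(I,M)$ is $Y=\dot\gamma-X(t,\gamma)$. We set
\[
E_q(\gamma;I)=\frac12\int_I g_q(Y,Y)\,dt,\qquad E_q(\gamma)=E_q(\gamma;[0,1]),\qquad E_\infty=\sup_qE_q .
\]
Thus $E_\infty(\gamma)$ is the cost in \eqref{eq:hard} if $Y\in D$ almost everywhere, and is infinite otherwise. For $1\le q\le\infty$, let $m_q$ be the infimum of $E_q$ over curves from $x$ to $y$, and let $\cM_q$ be the set of minimisers. The following assumption is in force throughout.

\begin{assumption}\label{ass:confine}
For each $R>0$, the curves $\gamma\in H^1([0,T],M)$ with $T\le1$, $\gamma(0)=x$ and $E_1(\gamma;[0,T])\le R$ lie in a common compact set.
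\end{assumption}

By Gr\"onwall's inequality this holds if $|X(t,p)|\le C(1+d_g(x,p))$ for $t\in[0,1]$, and in particular if $X=0$ or $M$ is compact. It also holds if, as in \cite{LWAM}, $X$ has a global flow $\varphi_t$ of homotheties, since $\varphi_t^{-1}(\gamma(t))$ then has bounded length.

\begin{definition}
The drift is \emph{adapted} if $X=S+Z$ for smooth time-dependent fields with $[S_t,\Gamma(D)]\subseteq\Gamma(D)$ and $Z_t\in\Gamma(D)$ for all $t$. No relation between $X$ and $g$ is required.
\end{definition}

We fix an isometric embedding $M\subset\R^N$ and take Sobolev norms of curves in $\R^N$. The symbol $\norm{\cdot}$ denotes the $L^2$ norm. Constants may depend on the data, but never on $q$ or on the choice of a minimiser.

\subsection{Summary of results}

Under Assumption~\ref{ass:confine}, we prove the following.
\begin{itemize}
\item For every drift, minimisers exist and subconverge in $H^1$ (Proposition~\ref{prop:compact}).
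\item If $X$ is adapted or $k\le2$, the estimates in the table hold (Theorem~\ref{thm:main}).
\item Both rates are attained with $X=0$ for every $k$. For each $k\ge2$ there is an example with a unique hard minimiser in which no sequence of soft minimisers converges in $C^1$ as $q\to\infty$ (Theorem~\ref{thm:sharp}).
\item For each $k\ge3$, a suitable smooth drift makes $m_\infty-m_q$ decay more slowly than any prescribed rate (Theorem~\ref{thm:norate}).
\end{itemize}
We do not claim that the Sobolev exponent is optimal, and we give no rate for the distance from a soft minimiser to $\cM_\infty$.

\subsection{Multipliers and abnormal curves}

For $u\in\R^N$, let $A_u(p)$ and $A^\perp_u(p)$ be the orthogonal projections of $u$ onto $D_p$ and onto $D_p^\perp\subset T_pM$. Write $A_i$ and $A_i^\perp$ when $u$ is the $i$th basis vector. The space $D^r_p$ is spanned by the iterated brackets of the $A_i$ of length at most $r$.

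By Assumption~\ref{ass:confine}, any $u,v\in L^2([0,1],\R^N)$ determine a \emph{trajectory} on $[0,1]$ through
\[
\dot\gamma=X(t,\gamma)+A_{u(t)}(\gamma)+A^\perp_{v(t)}(\gamma),\qquad\gamma(0)=x.
\]
Projections do not increase norms, so
\begin{equation}\label{eq:J}
E_q(\gamma)\le J_q(u,v):=\tfrac12\bigl(\norm u^2+q\norm v^2\bigr).
\end{equation}
Every $H^1$ curve starting at $x$ is the trajectory of its \emph{canonical controls} $u=PY$, $v=P^\perp Y$. Equality holds in \eqref{eq:J} exactly for these.

An absolutely continuous covector $\lambda$ along $\gamma$ solves the \emph{adjoint equation} if
\begin{equation}\label{eq:adjoint}
\frac{d}{dt}\pair{\lambda}{W}=\pair{\lambda}{[X_t+A_{u(t)}+A^\perp_{v(t)},W]}\qquad\text{a.e., for every vector field }W.
\end{equation}
Equivalently, $\lambda$ is transported by the flow of $X+A_u+A_v^\perp$.

\begin{definition}\label{def:degree}
Let $\gamma$ have canonical controls $(u,0)$. An \emph{abnormal lift} of $\gamma$ is a nowhere vanishing solution of \eqref{eq:adjoint} which annihilates $D$. The \emph{degree of abnormality} $\deg\gamma$ is the largest $r$ such that some abnormal lift annihilates $D^r_{\gamma(t)}$ for all $t$. It is $0$ if there is no abnormal lift. We put
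\[
k=\max_{\gamma\in\cM_\infty}\deg\gamma,\qquad
\beta=\begin{cases}1&\text{if }k\le1,\\ 1/(2k+1)&\text{if }k\ge2.\end{cases}
\]
\end{definition}

For $X=0$, $\deg\gamma$ is the invariant of \cite[Definition 1.1]{LL}. It does not depend on the fields $A_i$, because a section $Z$ of $D$ which vanishes at $p$ satisfies $[Z,W](p)\in D_p$. If $D^s=TM$ at $x$ or at $y$, then $k\le s-1$. The inequality $\deg\gamma\ge2$ is the Goh condition.

\subsection{Related work}

The qualitative theory is due to \cite{LWAM}. That paper also sketches the case of general drift, under completeness and feasibility hypotheses, and Proposition~\ref{prop:compact} follows its scheme. Smooth convergence of the Riemannian approximation outside the sub-Riemannian cut locus was proved by Baudoin, Grong, Rizzi and Vega-Molino \cite[Appendix A]{BGRV}. Our condition $k\le1$ allows conjugate points, multiple minimisers and abnormal minimisers which are not Goh.

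The closest quantitative results concern rescaled metrics on nilpotent groups. Breuillard and Le Donne \cite{BL} obtained the exponent $1/s$ in step $s$. Le Donne, Nicolussi Golo and Tettamanti \cite{LNT} refined it, using Gr\"onwall's inequality and the ball--box theorem. Applied to \eqref{eq:gq} with the bound $\norm{P^\perp\dot\gamma_q}=O(q^{-1/2})$, these two tools give the energy error $O(q^{-1/(2s)})$. For groups of step two, Le Donne, Nalon, Nicolussi Golo and Ryoo \cite{LNNR} proved a sharp comparison of squared distances, which corresponds after dilation to the rate $1/q$. They also showed that bounded difference of the distances fails on the Engel group. In higher step, dilations weight the layers differently, so those families of metrics differ from \eqref{eq:gq}.

Lokutsievskiy and Zelikin \cite{LZ} and Le Donne and Lokutsievskiy \cite{LL} proved fractional regularity of sub-Riemannian minimisers. From them we take the idea of comparing the energy saved by regularising a control with the cost of restoring the endpoint. For a single hard minimiser without drift, the exponents of \cite{LL} are better than ours. Our estimate concerns the soft minimisers and is uniform in $q$.

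Lemma~\ref{lem:goh} uses the classical derivation of the Goh condition \cite{AS}. Agrachev and Lee \cite{AL1} used this condition to prove Lipschitz regularity of optimal costs. In \cite{AL2} they proved continuity of the cost with drift in step three, using commutators of pulled-back fields, and gave a discontinuous example in step four. Lemma~\ref{lem:loop} and Theorem~\ref{thm:norate} build on these two ideas. The minimality proof in Theorem~\ref{thm:sharp} uses Martinet-type inequalities in the spirit of \cite{Mon,LS}.

\section{Convergence results}\label{sec:convergence}

\subsection{Existence and compactness}

\begin{lemma}\label{lem:stable}
Let $\gamma$ and $\sigma$ be the trajectories of $(u,v)$ and $(u',v')$, where all four controls have norm at most $R$. Put $U(t)=\int_0^t(u-u',v-v')$. Then
\[
|\gamma(t)-\sigma(t)|\le C_R\bigl(|U(t)|+\norm U\bigr).
\]
In particular, weak convergence of controls implies uniform convergence of trajectories.
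\end{lemma}

\begin{proof}
Both curves lie in a fixed compact set, and $\norm{\dot\gamma}\le C_R$. With $V=X+A_{u'}+A^\perp_{v'}$,
\[
\gamma(t)-\sigma(t)=\int_0^t(A_{u-u'}+A^\perp_{v-v'})(\gamma)+\int_0^t\bigl(V(\gamma)-V(\sigma)\bigr).
\]
Integration by parts bounds the first term by $C_R(|U(t)|+\norm U)$. The second is at most $\int_0^th|\gamma-\sigma|$, where $h=C_R(1+|u'|+|v'|)$. By the Gr\"onwall and Cauchy--Schwarz inequalities,
\[
\int_0^1h|\gamma-\sigma|\le C_R\int_0^1h\,(|U|+\norm U)\le C_R\norm U.
\]
The last claim follows because primitives of a weakly convergent sequence converge uniformly.
\end{proof}

\begin{proposition}\label{prop:compact}
We have $m_\infty<\infty$, $\cM_q\ne\emptyset$ for $1\le q\le\infty$, and $m_q\nearrow m_\infty$. Let $q_j\to\infty$ and let $\gamma_j\in\cM_{q_j}$ have canonical controls $(u_j,v_j)$. Along a subsequence, $\gamma_j\to\gamma\in\cM_\infty$ in $H^1$, and $(u_j,v_j)$ converges in $L^2$ to the canonical controls $(u,0)$ of $\gamma$.
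\end{proposition}

\begin{proof}
Let $p$ be the endpoint of the trajectory of $(0,0)$. The proof of the Chow--Rashevskii theorem \cite[Section 3.2]{ABB} gives compactly supported sections $Z_1,\dots,Z_l$ of $D$ and $a^0\in\R^l$ such that
\[
\Psi(a)=e^{a_lZ_l}\circ\dots\circ e^{a_1Z_1}(p)
\]
is a submersion at $a^0$ and $\Psi(a^0)=y$. Follow the drift from $x$ until time $1-l\tau$, and then follow each field $X+a_iZ_i/\tau$ in turn for time $\tau$. Rescaling these intervals to unit length shows that the endpoint extends smoothly in $(\tau,a)$ to a neighbourhood of $(0,a^0)$, with value $\Psi(a)$ at $\tau=0$. By the implicit function theorem it equals $y$ for some $\tau>0$ and some $a$. Hence $m_\infty<\infty$.

For each $q\le\infty$, take a weak limit of the canonical controls of a minimising sequence. Its trajectory is a minimiser, by Lemma~\ref{lem:stable} and \eqref{eq:J}.

Finally, $J_{q_j}(u_j,v_j)=m_{q_j}\le m_\infty$. So $v_j\to0$ and, along a subsequence, $u_j\rightharpoonup u$. The curves $\gamma_j$ converge uniformly to the trajectory $\gamma$ of $(u,0)$, which therefore ends at $y$. Since $m_q$ is nondecreasing,
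\begin{equation}\label{eq:chain}
m_\infty\le E_\infty(\gamma)\le\tfrac12\norm u^2\le\liminf_j\tfrac12\norm{u_j}^2\le\limsup_j\tfrac12\norm{u_j}^2\le\limsup_j m_{q_j}\le m_\infty .
\end{equation}
Equality holds throughout. Weak convergence and convergence of norms give $u_j\to u$ in $L^2$, and the remaining claims follow.
\end{proof}

The next lemma estimates the cost of correcting an endpoint with the penalised directions.

\begin{lemma}\label{lem:deform}
If $\sigma(0)=x$ and $E_\infty(\sigma)\le m_\infty$, then for all $q\ge1$,
\[
m_q\le E_\infty(\sigma)+C\bigl(q^{-1}+q\,|\sigma(1)-y|^2\bigr).
\]
\end{lemma}

\begin{proof}
Put $\eta=|\sigma(1)-y|$. As $m_q\le m_\infty$, we may assume that $\eta$ is smaller than a fixed constant. Choose a chart at $y$ and a cutoff $\chi$ supported in it and equal to $1$ near $y$. Define $\psi_t(p)=p+t\chi(p)(y-\sigma(1))$ in the chart and $\psi_t(p)=p$ elsewhere. The curve $\tilde\sigma(t)=\psi_t(\sigma(t))$ joins $x$ to $y$.

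The control fields satisfy $|\tilde Y-Y|\le C\eta(1+|Y|)$ in $\R^N$. Since $|\tilde\sigma-\sigma|\le C\eta$ and $P^\perp Y=0$, we also have $|P^\perp\tilde Y|\le C\eta(1+|Y|)$. Thus $E_q(\tilde\sigma)\le E_\infty(\sigma)+C\eta+Cq\eta^2$, and $\eta\le q^{-1}+q\eta^2$.
\end{proof}

\subsection{Multipliers of the penalised problems}

For finite $q$ the Lagrangian of $E_q$ is smooth and quadratic in the velocity, with positive definite Hessian. Hence every $\gamma\in\cM_q$ is smooth, and its \emph{multiplier} $\lambda=g_q(Y,\cdot)$ solves Hamilton's equations for
\begin{equation}\label{eq:H}
H_q(t,\lambda)=\pair\lambda{X_t}+\frac12\sum_i\pair\lambda{A_i}^2+\frac1{2q}\sum_i\pair\lambda{A_i^\perp}^2 .
\end{equation}
The canonical controls are $u_i=\pair\lambda{A_i}$ and $v_i=q^{-1}\pair\lambda{A_i^\perp}$, and $\lambda$ solves \eqref{eq:adjoint}. We use $g$ to identify $\lambda$ with $u+qv\in\R^N$.

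Taking $W=A_i$ and $W=A_i^\perp$ in \eqref{eq:adjoint} gives
\begin{equation}\label{eq:udot}
|\dot u|+q|\dot v|\le C(1+|Y|)\,|\lambda| .
\end{equation}
We have $\norm Y^2\le2m_\infty$ and $\norm\lambda^2\le2qm_\infty$, so Gr\"onwall's inequality yields
\begin{equation}\label{eq:harnack}
\Lambda(\gamma):=\max_t|\lambda(t)|\le C\min_t|\lambda(t)|\le C\sqrt q .
\end{equation}
Our aim is to improve the bound $\sqrt q$. We first describe what happens when the multipliers diverge.

\begin{lemma}\label{lem:goh}
Let $q_j\to\infty$, and let $\gamma_j\in\cM_{q_j}$ have multipliers $\lambda_j$ with $\Lambda_j=\Lambda(\gamma_j)\to\infty$. Along a subsequence, $\gamma_j\to\gamma\in\cM_\infty$ in $H^1$, and $\lambda_j/\Lambda_j$ converges uniformly to an abnormal lift $\mu$ of $\gamma$ which annihilates $D^2$.
\end{lemma}

\begin{proof}
Take the subsequence of Proposition~\ref{prop:compact}. By \eqref{eq:udot}, $\lambda_j/\Lambda_j$ is bounded in $H^1$, so we may assume that it converges uniformly to some $\mu$. This limit solves \eqref{eq:adjoint} for $(u,0)$, and it vanishes nowhere by \eqref{eq:harnack}. It annihilates $D$ because $u_j/\Lambda_j\to0$ in $L^2$.

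Let $F$ send a pair of controls to the endpoint of its trajectory, read in a chart at $y$. This map is smooth near $(u,0)$, and it is a submersion because the $A_i$ and $A_i^\perp$ span $TM$. The pair $(u_j,v_j)$ minimises $J_{q_j}$ on $F^{-1}(y)$, with Lagrange multiplier $\lambda_j(1)$. Write $F_j'$ and $F_j''$ for the first two derivatives of $F$ in its first argument at $(u_j,v_j)$, and $F'$, $F''$ for those at $(u,0)$. The second-order necessary condition gives
\[
\pair{\lambda_j(1)}{F_j''(w,w)}\le\norm w^2\qquad\text{for }w\in\ker F_j'.
\]
Any $(n+1)$-dimensional subspace $\mathcal W\subset L^2$ contains a unit vector of $\ker F_j'$. Dividing by $\Lambda_j$ and passing to a limit, we find
\begin{equation}\label{eq:index}
w\in\mathcal W\cap\ker F',\quad w\ne0,\qquad\text{with}\qquad Q(w):=\pair{\mu(1)}{F''(w,w)}\le0 .
\end{equation}

Let $G_i(t)$ be the push-forward of $A_i$ from time $t$ to time $1$ by the flow of $X+A_u$, and put $G_w(t)=\sum_iw_i(t)G_i(t)$. Then $F(u+w,0)$ is the value at time $1$ of the solution of $\dot\zeta=G_w(t)(\zeta)$, $\zeta(0)=y$. Expanding to second order gives, for $w\in\ker F'$,
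\[
Q(w)=\iint_{t'<t}\pair{\mu(1)}{[G_w(t'),G_w(t)](y)}\,dt'\,dt .
\]
The function $\pair{\mu(1)}{[G_i(t'),G_{i'}(t)](y)}$ is continuous in $(t',t)$. On the diagonal it equals $\pair{\mu(t)}{[A_i,A_{i'}]}$.

Suppose that $\mu$ does not annihilate $D^2$. After relabelling, $c_0=\pair{\mu(t_0)}{[A_1,A_2]}>0$ for some $t_0\in(0,1)$. Let $\mathcal W$ consist of the controls supported in $[t_0,t_0+\tau]$ with
\[
w_1+\mathrm iw_2=\sum_{l=1}^{n+1}a_l\,e^{2\pi\mathrm il(t-t_0)/\tau},\qquad a\in\R^{n+1},
\]
and all other components zero. On $\mathcal W\cap\ker F'$, as $\tau\to0$,
\[
Q(w)=c_0\iint_{t'<t}\bigl(w_1(t')w_2(t)-w_2(t')w_1(t)\bigr)+o(\tau^2)|a|^2
=c_0\tau^2\sum_l\frac{a_l^2}{2\pi l}+o(\tau^2)|a|^2 .
\]
For small $\tau$ this contradicts \eqref{eq:index}.
\end{proof}

Next we displace a minimiser by approximately $\ell^r$ along a bracket of length $r$, at a cost $O(\ell)$ which is uniform in $q$. This is the only step which restricts the drift.

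\begin{lemma}\label{lem:loop}
Let $B$ be an iterated bracket of length $r\ge2$ of the $A_i$. Suppose that $X$ is adapted or that $r=3$. Fix a compact subset $K$ of a chart, an interval $I_0\subset[0,1]$ of positive length, and $\varepsilon>0$. There are $C,\ell_0>0$ with the following property. If $q<\infty$, $\gamma\in\cM_q$, $\gamma(I_0)\subset K$ and $0<\ell\le\ell_0$, then there are $t_2\in I_0$ and $\sigma\in H^1([0,t_2],M)$ with $\sigma(0)=x$ such that, in the chart,
\[
E_q(\sigma;[0,t_2])\le E_q(\gamma;[0,t_2])+C\ell,\qquad
\bigl|\sigma(t_2)-\gamma(t_2)-\ell^rB(\gamma(t_2))\bigr|\le\varepsilon\ell^r .
\]
\end{lemma}

\begin{proof}
The usual iterated commutator of flows (see \cite{Jean}) provides a piecewise constant $\omega:[0,1]\to\R^N$ such that the time-one map of $aA_{\omega(t)}$ is
\begin{equation}\label{eq:commutator}
p\mapsto p+a^rB(p)+O(|a|^{r+1}).
\end{equation}
This holds locally uniformly in $p$, for small $a$ of either sign.

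For small $\tau$, the interval $I_0$ contains at least $|I_0|/(2\tau)$ non-overlapping intervals of length $\tau$. One of them, $I=[t_1,t_2]$, satisfies
\begin{equation}\label{eq:good}
\int_Ig_q(Y,Y)\,dt\le C\tau .
\end{equation}
We set $p=\gamma(t_2)$ and take $\sigma=\gamma$ on $[0,t_1]$.

\emph{Adapted drift.} Take $\tau=\ell$. Write $X=S+Z$, and let $\phi_t$, $t\in I$, be the local flow of $S$ with $\phi_{t_2}=\mathrm{id}$. This flow preserves $D$. Hence $|P^\perp d\phi_t^{\pm1}W|\le C|P^\perp W|$ for tangent vectors $W$, so the $g_q$-operator norms of $d\phi_t^{\pm1}$ are bounded independently of $q$.

The curve $\zeta=\phi_t^{-1}(\gamma)$ ends at $p$ and has velocity $d\phi_t^{-1}(Y+Z)$. On the first half of $I$, let $\tilde\zeta$ traverse $\zeta|_I$ at double speed. On the second half, let it traverse the commutator path from $p$ with $a=\ell$; this part is horizontal and has bounded speed. Set $\sigma=\phi_t(\tilde\zeta)$ on $I$. Its control field is $d\phi_t(d\tilde\zeta/dt)-Z$, so \eqref{eq:good} gives $E_q(\sigma;I)\le C\ell$. By \eqref{eq:commutator}, $\sigma(t_2)=p+\ell^rB(p)+O(\ell^{r+1})$.

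\emph{Arbitrary drift and $r=3$.} Take $\tau=\kappa\ell$, where $\kappa\in(0,1]$ will be chosen last. The constants below do not depend on $\kappa$. Let $(u,v)$ be the canonical controls of $\gamma$, and now let $\phi_t$ be the flow of $X+A_u+A_v^\perp$ with $\phi_{t_2}=\mathrm{id}$. By \eqref{eq:good}, $\int_I(1+|u|+|v|)\le C\tau$. Hence, on a ball of fixed radius about $p$, the fields $G_i(t)=\phi_t^*A_i$ satisfy
\begin{equation}\label{eq:frozen}
\norm{G_i(t)-A_i}_{C^1}\le C\tau,\qquad t\in I.
\end{equation}

Divide $I$ into $L=16n$ equal parts. For $c\in\R^L$, define $w$ on the $l$th part by
\[
w(t)=\frac{L\ell c_l}{\tau}\,\omega\Bigl(\frac{L(t-t_1)}\tau-l+1\Bigr),
\]
and put $w=0$ outside $I$. Suppose $|c|\le2$, so that $\int_I|w|\le C\ell$. Let $\sigma$ be the trajectory of $(u+w,v)$. Then $\sigma=\phi_t(\zeta)$ on $I$, where $\dot\zeta=\sum_iw_iG_i(t)(\zeta)$ and $\zeta(t_1)=p$.

Compare $\zeta$ with the solution of $\dot\zeta^0=A_w(\zeta^0)$, $\zeta^0(t_1)=p$. We have $|\zeta-p|\le C\ell$, and \eqref{eq:frozen} and Gr\"onwall's inequality give $|\zeta-\zeta^0|\le C\ell\tau$. Subtracting the two integral equations and using \eqref{eq:frozen} again,
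\[
\zeta(t_2)-\zeta^0(t_2)=Tc+O(\ell^2\tau),\qquad Tc:=\int_I\sum_iw_i\,\bigl(G_i(t)-A_i\bigr)(p)\,dt .
\]
Applying \eqref{eq:commutator} on each of the $L$ parts, we obtain
\begin{equation}\label{eq:cubic}
\sigma(t_2)=p+Tc+\ell^3\Bigl(\sum_lc_l^3\Bigr)B(p)+O(\kappa\ell^3+\ell^4).
\end{equation}

The map $T:\R^L\to\R^n$ is linear. The orthogonal projection $\pi$ onto $(\ker T)^\perp$ satisfies $\sum_l|\pi e_l|^2\le n$, so $|\pi e_l|\le1/4$ for some basis vector $e_l$. The vector $e_l-\pi e_l$ lies in $\ker T$ and has norm at most $1$. The sum of the cubes of its entries is at least $(3/4)^3-(1/4)^3>1/3$. A multiple $c$ of it therefore satisfies
\[
Tc=0,\qquad\sum_lc_l^3=1,\qquad|c|\le2 .
\]
With this $c$, \eqref{eq:cubic} gives the endpoint estimate once $\kappa$ and $\ell_0$ are small. By \eqref{eq:J} and \eqref{eq:good}, the energy increases by at most
\[
\int_I\bigl(|u|^2+|w|^2\bigr)\le C(\tau+\ell^2/\tau)\le C\ell/\kappa .\qedhere
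\]
\end{proof}

\subsection{Convergence of penalised minimisers}

We now state the main theorem. Its proof consists of three propositions, each under the hypotheses of the theorem.

\begin{theorem}\label{thm:main}
Let $(M,g)$ be connected and complete, let $D$ be bracket-generating, and let $X$ satisfy Assumption~\ref{ass:confine}. Let $k$ and $\beta$ be as in Definition~\ref{def:degree}. Suppose that $X$ is adapted (for instance $X=0$) or that $k\le2$. Then there is $C$ such that, for all $1\le q<\infty$ and all $\gamma_q\in\cM_q$ with control field $Y_q$:
\begin{enumerate}
\item[\textup{(i)}] $0\le m_\infty-m_q\le Cq^{-\beta}$;
\item[\textup{(ii)}] $\sup_t|P^\perp Y_q(t)|\le Cq^{-(1+\beta)/2}$;
\item[\textup{(iii)}] $\norm{\dot\gamma_q(\cdot+h)-\dot\gamma_q}_{L^2(0,1-h)}\le Ch^\beta$ for $0<h<1$.
\end{enumerate}
Every sequence $\gamma_{q_j}\in\cM_{q_j}$ with $q_j\to\infty$ has a subsequence which converges to an element of $\cM_\infty$ in $H^{1+\theta}$ for all $0\le\theta<\beta$. If $X=0$, this subsequence also converges in $W^{1,p}$ for all $p<\infty$. If $k\le1$, it converges in $C^\infty([0,1],M)$.
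\end{theorem}

\begin{proposition}\label{prop:multiplier}
We have $\Lambda(\gamma_q)\le Cq^{(1-\beta)/2}$ for all $q<\infty$ and $\gamma_q\in\cM_q$.
\end{proposition}

\begin{proof}
Suppose instead that $\gamma_j\in\cM_{q_j}$ and $\Lambda_jq_j^{-(1-\beta)/2}\to\infty$. Then $\Lambda_j\to\infty$, and $q_j\to\infty$ by \eqref{eq:harnack}. Lemma~\ref{lem:goh} gives, along a subsequence, a limit $\gamma\in\cM_\infty$ and an abnormal lift $\mu$ annihilating $D^2$. If $k\le1$, this is already a contradiction.

Let $k\ge2$. By the definition of $k$, the lift $\mu$ does not annihilate $D^{k+1}$ at all times. So there are $t_0\in(0,1)$ and an iterated bracket $B$ of the $A_i$, of length $r$ with $3\le r\le k+1$, such that $\pair{\mu(t_0)}B\ne0$. Exchanging the two innermost entries of $B$ if necessary, we make this number positive. If $X$ is not adapted, then $k=2$ and $r=3$. Thus Lemma~\ref{lem:loop} applies to $B$.

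By uniform convergence, there are $\delta,c_0>0$ and a compact subset $K$ of a chart such that, for large $j$,
\[
\gamma_j(t)\in K\quad\text{and}\quad\pair{\lambda_j(t)}B\ge2c_0\Lambda_j\qquad\text{for }t\in[t_0,t_0+2\delta]\subset(0,1).
\]
Apply Lemma~\ref{lem:loop} to $\gamma_j$ with $I_0=[t_0,t_0+\delta]$, a small fixed $\varepsilon$, and
\[
\ell=q_j^{-1/(2r-1)}.
\]
The displacement $\Delta=\sigma(t_2)-\gamma_j(t_2)$ satisfies $|\Delta|\le C\ell^r$ and $\pair{\lambda_j(t_2)}\Delta\ge c_0\Lambda_j\ell^r$.

We now return to $\gamma_j$. For small $a\in\R^n$, let $f(a)$ be the energy $E_{q_j}$ of the curve
\[
t\mapsto\gamma_j(t)+\Bigl(1-\frac{t-t_2}\delta\Bigr)a,\qquad t\in[t_2,t_2+\delta].
\]
The first variation formula gives $df(0)=-\lambda_j(t_2)$. The coefficients of $g_{q_j}$ are $O(q_j)$ in $C^2$, and $\norm{\dot\gamma_j}\le C$. Hence $|d^2f|\le Cq_j$ on a ball independent of $j$.

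Concatenate $\sigma$, this curve with $a=\Delta$, and the rest of $\gamma_j$. The result joins $x$ to $y$, so minimality of $\gamma_j$ gives
\[
0\le C\ell+f(\Delta)-f(0)\le C\ell-c_0\Lambda_j\ell^r+Cq_j\ell^{2r}.
\]
Since $q_j\ell^{2r}=\ell$, we conclude that
\[
\Lambda_j\le C\ell^{1-r}=Cq_j^{(r-1)/(2r-1)}\le Cq_j^{k/(2k+1)}=Cq_j^{(1-\beta)/2}.
\]
This contradicts the choice of the sequence.
\end{proof}

\begin{proposition}\label{prop:rates}
Estimates \textup{(i)} and \textup{(ii)} hold.
\end{proposition}

\begin{proof}
We have $q|P^\perp Y_q|\le\Lambda(\gamma_q)$, so (ii) follows from Proposition~\ref{prop:multiplier}. Using $\gamma_q$ as a competitor for the penalty $2q$,
\[
m_{2q}-m_q\le E_{2q}(\gamma_q)-E_q(\gamma_q)=\tfrac q2\norm{P^\perp Y_q}^2\le Cq^{-\beta}.
\]
Sum this over the penalties $q,2q,4q,\dots$ and use $m_q\nearrow m_\infty$ to obtain (i).
\end{proof}

\begin{proposition}\label{prop:regular}
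Estimate \textup{(iii)} holds. If $k\le1$, the curves $\gamma_q$ are bounded in every $C^l$ norm.
\end{proposition}

\begin{proof}
If $k\le1$, the multipliers lie in a compact subset of $T^*M$. They solve Hamilton's equations for \eqref{eq:H}, whose right-hand side is smooth in $(t,\lambda,1/q)$ up to $1/q=0$. Repeated differentiation bounds every $C^l$ norm, and (iii) follows.

Let $k\ge2$, so that $\beta\le1/5$, and let $(u,v)$ be the canonical controls of $\gamma_q$. By \eqref{eq:udot} and \eqref{eq:harnack}, $v$ is bounded in $H^1$. So is $X(t,\gamma_q)$. Since $\dot\gamma_q=X+u+v$, it suffices to prove (iii) for $u$.

Let $\Pi_\nu$ be the orthogonal projection of $L^2$ onto the step functions on $\nu$ equal intervals. We claim that
\begin{equation}\label{eq:approx}
e:=\norm{u-\Pi_\nu u}\le C\nu^{-\beta}.
\end{equation}
If $\nu^2\ge q$, then Poincar\'e's inequality, \eqref{eq:udot} and Proposition~\ref{prop:multiplier} give
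\[
e\le\nu^{-1}\norm{\dot u}\le C\nu^{-1}q^{(1-\beta)/2}\le C\nu^{-\beta}.
\]

If $\nu^2<q$, let $\sigma$ be the trajectory of $(\Pi_\nu u,0)$. By orthogonality, $E_\infty(\sigma)\le m_\infty-e^2/2$. The primitive of $u-\Pi_\nu u$ vanishes at the nodes of the partition, so its $L^2$ norm is at most $e/\nu$. Lemma~\ref{lem:stable} gives $|\sigma(1)-y|\le C(e/\nu+\norm v)$. Apply Lemma~\ref{lem:deform} with an auxiliary penalty $q'\ge1$. For a constant $C_1\ge1$,
\[
\frac{e^2}2\le m_\infty-m_{q'}+C_1\Bigl(\frac1{q'}+\frac{q'e^2}{\nu^2}+q'\norm v^2\Bigr).
\]
Take $q'=\nu^2/(4C_1)\le q$. If this is less than $1$, then $\nu$ is bounded and \eqref{eq:approx} is trivial. Otherwise (i) and (ii) give
\[
e^2/4\le C\bigl((q')^{-\beta}+q'q^{-1-\beta}\bigr)\le C\nu^{-2\beta}.
\]
This proves \eqref{eq:approx}.

Finally, write $u=\Pi_1u+\sum_{l\ge1}f_l$, where $f_l=\Pi_{2^l}u-\Pi_{2^{l-1}}u$ and $\norm{f_l}\le C2^{-l\beta}$. Each $f_l$ is constant on intervals of length $2^{-l}$, so
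\[
\norm{f_l(\cdot+h)-f_l}_{L^2(0,1-h)}\le2\min\{1,(2^lh)^{1/2}\}\,\norm{f_l}.
\]
As $0<\beta<1/2$, the sum over $l$ is at most $Ch^\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the convergence statements remain. Proposition~\ref{prop:compact} gives a subsequence with $f_j=\dot\gamma_{q_j}-\dot\gamma\to0$ in $L^2$, where $\gamma\in\cM_\infty$. The limit inherits (iii). For $0<\theta<\beta$, dominated convergence yields
\[
\int_0^1h^{-1-2\theta}\norm{f_j(\cdot+h)-f_j}^2_{L^2(0,1-h)}\,dh\to0,
\]
so $f_j\to0$ in $H^\theta$. If $X=0$, then $\gamma_q$ has constant $g_q$-speed and $|\dot\gamma_q|^2\le2m_\infty$. Hence $f_j\to0$ in $L^p$ for every finite $p$. If $k\le1$, Proposition~\ref{prop:regular} and the Arzel\`a--Ascoli theorem give convergence in $C^\infty$.
\end{proof}

The theorem applies to every sequence $q_j\to\infty$. Therefore, when the hard minimiser is unique, the whole family converges to it in the stated topologies.

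\begin{remark}
The case $k\le1$ includes every distribution of step two. When $X=0$ and $x\ne y$, it also includes generic distributions of rank at least three, since these have no nonconstant Goh curves \cite{CJT}.
\end{remark}

\subsection{Optimality of the rates}

\begin{theorem}\label{thm:sharp}
For every integer $k\ge0$ there are complete real-analytic data $(M,g,D)$ with $X=0$, and endpoints $x,y$ having this value of $k$, such that
\begin{equation}\label{eq:lower}
m_\infty-m_q\ge c\,q^{-\beta},\qquad\norm{P^\perp\dot\gamma_q}\ge c\,q^{-(1+\beta)/2}
\end{equation}
for some $c>0$, all large $q$ and all $\gamma_q\in\cM_q$.

For $k\ge2$ one can take $M=\R^5$ and $D$ of step $k+1$, with the following further properties. The unique hard minimiser is $\gamma(t)=(t,0,0,0,0)$. For large $q$, the first coordinate of every $\gamma_q\in\cM_q$ has negative derivative at some time. In particular, no sequence $\gamma_{q_j}$ with $q_j\to\infty$ converges in $C^1$.
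\end{theorem}

\begin{proof}
\emph{The first inequality implies the second.} Let $(u,v)$ be the canonical controls of $\gamma_q$, and let $\sigma$ be the trajectory of $(u,0)$. Then $E_\infty(\sigma)\le m_q$, and $|\sigma(1)-y|\le C\norm v$ by Lemma~\ref{lem:stable}. For $L\ge1$, Theorem~\ref{thm:main}(i) and Lemma~\ref{lem:deform} give
\[
cq^{-\beta}-C(Lq)^{-\beta}\le m_{Lq}-m_q\le C\bigl((Lq)^{-1}+Lq\norm v^2\bigr).
\]
Fixing $L$ large yields $\norm v^2\ge c'q^{-1-\beta}$.

\emph{The cases $k=0,1$.} On $\R^3$ take $D=\ker(dz-a\,db)$ and $g=da^2+db^2+(dz-a\,db)^2$, with $x=0$ and $y=(0,0,1)$. This is a contact structure, so $k=0$. The isoperimetric inequality gives $2m_\infty=4\pi$. A circle of area $1-\eta$, combined with constant vertical speed $\eta$, gives $2m_q\le4\pi(1-\eta)+q\eta^2$. With $\eta=2\pi/q$ we find $m_\infty-m_q\ge2\pi^2/q$ for large $q$. Taking the product with a second copy, in which the two endpoints coincide, leaves $m_q$ unchanged and makes $k=1$.

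\emph{The structure for $k\ge2$.} Put $s=k+1$ and $\varepsilon=1/(80(2s+1)^2)$. On $\R^5$, with coordinates $(\xi,a,b,z_1,z_2)$, set
\[
\vartheta_1=dz_1-\Bigl(a^2+\frac{b^6}{64}\Bigr)d\xi,\qquad
\vartheta_2=dz_2-b^{2s}\,d\xi-\varepsilon^sa^{s-1}\,db,
\]
\[
g=\rho(b)^2(d\xi^2+da^2+db^2)+R\,\vartheta_1^2+\vartheta_2^2,\qquad
\rho(b)=1-\frac{10\varepsilon b^2}{\varepsilon+10b^2},
\]
and $D=\ker\vartheta_1\cap\ker\vartheta_2$. The constant $R\ge1$ will be chosen last. The metric $g_q$ is obtained by multiplying the last two terms of $g$ by $q$. We have
\[
\rho\ge1-\varepsilon,\qquad\rho\ge1-10b^2,\qquad\rho=1-10b^2+O(b^4).
\]
Along curves of bounded length from the origin, first $\xi,a,b$ and then $z_1,z_2$ have bounded variation. Hence $g$ is complete. Let $x=0$ and $y=(1,0,0,0,0)$.

Let $V_\xi,V_a,V_b$ be the horizontal lifts of $\partial_\xi,\partial_a,\partial_b$. Then
\[
\operatorname{ad}_{V_a}^2V_\xi=2\partial_{z_1},\qquad\operatorname{ad}_{V_a}^{s-1}V_b=\varepsilon^s(s-1)!\,\partial_{z_2},
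\]
so $D^s=TM$. The $z_2$-components of the three fields vanish to order at least $s-1$ on $\{a=b=0\}$. Hence $dz_2$ is an abnormal lift of $\gamma(t)=(t,0,0,0,0)$ which annihilates $D^{s-1}$. Thus $\deg\gamma=k$.

\emph{The segment is the unique hard minimiser.} Consider a horizontal curve from $x$ to $y$ of length at most $1$. Parametrise its projection $(\xi,a,b)$ by Euclidean arclength on $[0,1+e]$. Since $(1-\varepsilon)(1+e)\le1$, we have $0\le e\le2\varepsilon$. The function $1-\dot\xi$ is nonnegative and has integral $e$. So every continuous $f\ge0$ satisfies
\begin{equation}\label{eq:excess}
\int f\,dt\le\int f\,d\xi+e\max f .
\end{equation}
Put $a_*=\max|a|$ and $b_*=\max|b|$. The functions $a$ and $b$ are $1$-Lipschitz and vanish at both ends, so
\begin{equation}\label{eq:tent}
\int|a|^l\,dt\ge\frac{2a_*^{l+1}}{l+1},\qquad\int|b|^l\,dt\ge\frac{2b_*^{l+1}}{l+1}.
\end{equation}

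Let $\Theta=\max\{a_*^2,b_*^6/64\}$. The endpoint condition for $z_1$ and \eqref{eq:excess} give
\[
\int\Bigl(a^2+\frac{b^6}{64}\Bigr)dt\le2e\Theta .
\]
If $\Theta=a_*^2$, then \eqref{eq:tent} implies $a_*\le3e$. Otherwise it implies $b_*\le7e$, whence $\Theta\le(7e)^6/64\le9e^2$. In both cases $\Theta\le9e^2$. Therefore
\[
a_*\le3e,\qquad\int a^2\,dt\le(3e)^3,\qquad\int|a|^{s-1}\,dt\le(3e)^s .
\]
The endpoint condition for $z_2$ and \eqref{eq:excess} now give
\[
\int b^{2s}\,dt\le(3\varepsilon e)^s+e\,b_*^{2s}.
\]
If $b_*\ge(2s+1)e$, the last term is at most half of the left-hand side, by \eqref{eq:tent}. H\"older's inequality then gives $\int b^2\,dt\le6\varepsilon e$. If $b_*<(2s+1)e$, then $\int b^2\,dt\le2(2s+1)^2e^2\le4(2s+1)^2\varepsilon e$. In either case $\int b^2\,dt\le e/20$, and so
\[
1\ge\int\rho\,dt\ge1+e-10\int b^2\,dt\ge1+\frac e2 .
\]
Thus $e=0$ and the curve is the segment. It follows that $\cM_\infty=\{\gamma\}$ and $m_\infty=1/2$.

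\emph{A soft competitor.} For small $\delta>0$, consider the arc $(\xi,0,\delta\sin\pi\xi)$, $0\le\xi\le1$. Define $h>0$ by $h^3=\frac1{64}\int b^6\,d\xi$ along this arc, so that $4h\le\delta^2$. Precede the arc by the closed square in the plane $b=0$ with successive vertices
\[
(\xi,a)=(0,0),\ (h,0),\ (h,h),\ (0,h).
\]
On the square $\oint a^2\,d\xi=-h^3$. Hence the horizontal lift of the whole path ends at $z_1=0$ and $z_2=\eta$, where $0\le\eta\le\delta^{2s}$. For small $\delta$ its length is
\[
4h+1+\Bigl(\frac{\pi^2}4-5\Bigr)\delta^2+O(\delta^4)\le1-\delta^2 .
\]
Parametrise the lift on $[0,1]$ with constant speed, and subtract $\eta t$ from $z_2$. The resulting curve joins $x$ to $y$, and shows that $2m_q\le1-\delta^2+q\delta^{4s}$. Since $\beta=1/(2s-1)$, the choice $\delta^2=(2q)^{-\beta}$ gives
\begin{equation}\label{eq:gain}
1-2m_q\ge\tfrac12(2q)^{-\beta}\ge\tfrac12(2q)^{-1/5}\qquad\text{for }q\ge q_0,
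\end{equation}
with $q_0$ independent of $R$. This proves \eqref{eq:lower}.

\emph{Soft minimisers move backwards.} Suppose that $\dot\xi\ge0$ everywhere along some $\gamma_q\in\cM_q$, where $q\ge q_0$. Then $d\xi$ is a probability measure on $[0,1]$. Put $\alpha=\int b^2\,d\xi$. We have
\[
\int\rho^2\dot\xi^2\,dt\ge\Bigl(\int\rho\,d\xi\Bigr)^2\ge2\int\rho\,d\xi-1\ge1-20\alpha .
\]
Since $z_1$ vanishes at both ends, Jensen's inequality gives
\[
\Bigl|\int\vartheta_1(\dot\gamma_q)\,dt\Bigr|=\int\Bigl(a^2+\frac{b^6}{64}\Bigr)d\xi\ge\frac{\alpha^3}{64}.
\]
Consequently
\[
1-2m_q\le20\alpha-qR\,\alpha^6/64^2\le C_0(qR)^{-1/5},
\]
where $C_0$ is an absolute constant. For a large fixed $R$ this contradicts \eqref{eq:gain}.
\end{proof}

In step at most five, every sub-Riemannian minimiser is of class $C^{1,1/8}$ \cite[Corollary 1.4]{LL}. Theorem~\ref{thm:sharp} shows that, already in step three, the velocities of the penalised geodesics need not have any common modulus of continuity.

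\section{Control systems with drift}\label{sec:control}

\subsection{An example from quantum control}

Consider the gate synthesis problem of \cite{LWAM} on $d\ge3$ qubits. Here $M=SU(2^d)$ carries a bi-invariant metric, and $D$ is the right-invariant subbundle spanned by $-\mathrm i$ times the Pauli strings of weight one or two. The drift is $X(t,U)=-\mathrm iH(t)U$ for a smooth traceless Hamiltonian $H$. Assumption~\ref{ass:confine} holds by compactness. The symmetry hypothesis of \cite{LWAM} holds for $1$-local $H$, but generally fails for $2$-local $H$.

For $l\ge2$, a Pauli string of weight $l+1$ is a multiple of the commutator of a string of weight $l$ and a string of weight two. Hence $D^{d-1}=TM$ and $k\le d-2$. A $2$-local drift is horizontal and therefore adapted. For every target gate, Theorem~\ref{thm:main} gives the following.
\begin{itemize}
\item For three qubits and any $H$, the energy error and the supremum of the nonlocal part of the control are $O(q^{-1})$. The controls subconverge in $C^\infty$.
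\item For four qubits and any $H$, these two quantities are $O(q^{-1/5})$ and $O(q^{-3/5})$.
\item For $d\ge5$ and $2$-local $H$, they are $O(q^{-1/(2d-3)})$ and $O(q^{-(d-1)/(2d-3)})$.
\end{itemize}

\subsection{Arbitrary drift in higher degree}

When $k\ge3$ and the drift is not adapted, Proposition~\ref{prop:compact} still gives convergence. We finish by showing that no general rate exists in this case. The terms $a^2+a^ku_1$ below come from the example of Agrachev and Lee \cite{AL2}.

\begin{theorem}\label{thm:norate}
Let $k\ge3$. There are a complete metric on $\R^4$, a subbundle of step $k+1$ and endpoints $x,y$ with the following property. For every positive function $\alpha$ with $\alpha(q)\to0$ as $q\to\infty$, there is a smooth autonomous drift satisfying Assumption~\ref{ass:confine} for which the hard minimiser is unique, has degree of abnormality $k$, and
\[
m_\infty-m_q\ge\alpha(q)\qquad\text{for all large }q.
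\]
\end{theorem}

\begin{proof}
In coordinates $(\xi,a,b,z)$, put $\vartheta=dz-a^k\,d\xi$, $D=\ker\vartheta$ and $g=d\xi^2+da^2+db^2+\vartheta^2$. Let $x=0$ and $y=(\frac12,0,0,0)$. Take
\[
X=b\,\partial_\xi+\bigl(a^2+f(b)\bigr)\partial_z,
\]
where $f\ge0$ is smooth, even, nondecreasing on $[0,\infty)$, and zero only at $0$. In the orthonormal frame $\partial_\xi+a^k\partial_z$, $\partial_a$, $\partial_b$, $\partial_z$, the system is
\[
\dot\xi=b+u_1,\qquad\dot a=u_2,\qquad\dot b=u_3,\qquad\dot z=a^2+f(b)+a^ku_1+v,
\]
and $2E_q=\norm u^2+q\norm v^2$. Completeness and Assumption~\ref{ass:confine} follow from the triangular form.

The segment $\gamma(t)=(t/2,0,0,0)$ has energy $1/8$. Consider any curve from $x$ to $y$ with $v=0$ and $\norm u\le1/2$. Then $\norm a_\infty\le1$ and $\norm a_\infty^2\le2\norm a\norm{u_2}\le\norm a$. As $k\ge3$,
\[
\Bigl|\int a^ku_1\,dt\Bigr|\le\norm a_\infty^2\norm a\norm{u_1}\le\tfrac12\norm a^2 .
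\]
Thus $0=z(1)\ge\frac12\norm a^2+\int f(b)\,dt$. This forces $a=b=0$, and then $u_1=1/2$. So $\cM_\infty=\{\gamma\}$ and $m_\infty=1/8$. The covector $dz$ is an abnormal lift annihilating $D^k$, and $D^{k+1}=TM$. Hence $\deg\gamma=k$.

For the soft problem, take $a=z=0$, $b=\delta\sin\pi t$, $u_1=\frac12-\frac{2\delta}\pi$ and $v=-f(b)$. This curve joins $x$ to $y$. For small $\delta>0$ it gives
\[
2m_q\le\Bigl(\frac12-\frac{2\delta}\pi\Bigr)^2+\frac{\pi^2\delta^2}2+qf(\delta)^2\le\frac14-\frac\delta2+qf(\delta)^2 .
\]
With $\delta=8\alpha(q)$, the conclusion follows provided that
\begin{equation}\label{eq:flat}
f(8\alpha(q))^2\le2\alpha(q)/q\qquad\text{for large }q .
\end{equation}

After increasing $\alpha$ for large $q$, we may assume that it is continuous and strictly decreasing there. Then \eqref{eq:flat} asks that $f$ lie below a given positive continuous function on some interval $(0,\delta_0]$. For $l\ge1$, choose a smooth even function $f_l\ge0$ which is nondecreasing on $[0,\infty)$, constant near infinity, and zero exactly on $[-1/l,1/l]$. If $c_l>0$ decreases fast enough, then $f=\sum_lc_lf_l$ is smooth and has all the required properties.
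\end{proof}

\end{document}
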